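\documentclass[a4paper,11pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varepsilon}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Stabilisation in minimal time, up to a logarithm, by means of a saturated periodic linear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the control system $\dot x=Ax+B\sigma(u)$, where $\sigma$ is the standard saturation, the pair $(A,B)$ is stabilisable and $A$ has no eigenvalue with positive real part. Let $\tau(x)$ be the minimal time needed to reach the unit ball from $x$. We prove that, for every $\alpha>1$ and every period, there exists a smooth periodic gain such that the linear feedback $u=K(t)x$ is globally asymptotically stabilising, with settling time $O(\tau\log^\alpha\tau)$ as $x$ tends to infinity. A logarithm cannot be avoided in general. For the triple integrator we find the critical exponent: such a bound is achieved by a bounded periodic gain for every $\alpha>1/2$ and for no $\alpha<1/2$. On that system, nested saturations, finite sums of saturations and periodic gains with finitely many values all lose a power of $\tau$.
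\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how fast a linear feedback can bring to rest the control system
\[
(\Sigma)\quad \dot x=Ax+B\sigma(u),\qquad x\in\R^n,\ u\in\R^m,
\]
where $\sigma$ acts on each coordinate as the standard saturation $\sigma(\xi)=\xi/\max(1,|\xi|)$. Our standing assumption is
\[
(H)\quad (A,B)\text{ is stabilisable and $A$ has no eigenvalue with positive real part.}
\]
It is necessary and sufficient for the existence of a feedback, in general nonlinear, which makes the origin globally asymptotically stable (GAS), cf.\ \cite{SS,SSY}. The benchmark for the speed of such a feedback is the minimal time $\tau(x)$ in which an open loop control can steer $x$ to the unit ball.

Constant linear gains may fail to stabilise $(\Sigma)$ at all. Fuller \cite{Fuller} and Sussmann and Yang \cite{SY} proved that they do fail for chains of three or more integrators. The classical remedies are the nested saturations of Teel \cite{Teel} and the nested saturations or sums of saturations of Sussmann, Sontag and Yang \cite{SSY}. These laws are slow for large initial conditions, and state dependent saturation levels have been proposed to speed them up \cite{MH}. Fast laws are obtained by scheduling a family of low gains according to the size of the state, as done by Korobov \cite{Korobov}, Megretski \cite{Megretski} and Morin, Murray and Praly \cite{MMP}. They are nonlinear and are defined through an implicit equation. For systems of harmonic oscillators, Fedorov and Ovseevich \cite{FO} have given a nonlinear feedback which is asymptotically time-optimal. The linear low gain designs, whether constant \cite{ZDL} or time-varying \cite{XZ}, are semi-global: the gain is tuned to a bounded set of initial conditions known in advance.

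Our starting point is the paper \cite{Chitour}, where Chitour stabilises the complex double integrator globally by a constant linear gain. In a rotating frame his feedback becomes linear and periodic, and he shows that its average is a radial saturation of the plane. Thus one scalar saturation, fed with a rotating linear form, produces a nonlinear function of several variables. This suggests that periodic gains escape Fuller's obstruction, for instance by playing in turn the terms of a sum of saturations from \cite{SSY}. We shall see that any such finite scheme is slow. The issue addressed here is quantitative: how close to $\tau$ can one linear feedback come, for all initial conditions at once?

The answer is that linearity costs at most a power of a logarithm. Under $(H)$, for every $\alpha>1$, some smooth periodic gain is globally stabilising with settling time $O(\tau\log^\alpha\tau)$ (Theorem~\ref{th:main}). There is no restriction on the Jordan blocks of $A$, on its frequencies or on the number of inputs. For the triple integrator the critical exponent is exactly $1/2$ (Theorem~\ref{th:sharp}). On the same system, the laws of \cite{Teel,SSY} built on the standard saturation lose a power of $\tau$ however they are tuned, and so do periodic gains with finitely many values (Theorem~\ref{th:finite}).

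The main idea is to share one period among infinitely many scales. During a fraction $w_i$ of the period, a rotating low gain synthesises a nonlinear feedback which is essentially supported where the state has size at most $\kappa^i$, for some $\kappa>1$. These pieces add up to a scheduled feedback, so that the saturation itself performs the scheduling. Only the amplitude $w_i$ is available at scale $i$, and $\sum w_i$ must be finite, which accounts for the logarithm. Conversely, a given linear form can distinguish only a bounded number of scales. Hence, at most scales, any periodic gain acts nearly as a relay, and we prove that such relays are slow on the triple integrator. The constructions rely on exact cancellations and involve large constants, and we claim no robustness for them.

We end this introduction with a conjecture: the critical exponent equals $1/2$ for every chain of at least three integrators. The case $\alpha=1/2$ for the triple integrator, and saturations other than the standard one, are also left open.

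\section{Notations and statements of the main results}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $(e_j)$ for the canonical basis and $M_{m,n}(\R)$ for the real $m\times n$ matrices. For $\xi\in\R$, we set $\xi_\pm=\max(0,\pm\xi)$. The letters $c$ and $C$ denote positive constants which may change from line to line. Smooth means $C^\infty$.

A \emph{periodic gain} is a bounded, measurable and periodic map $K:\R\to M_{m,n}(\R)$. Given a feedback, the \emph{settling time} $\Theta(x)\in[0,\infty]$ is the infimum of the $t\ge0$ such that, for every $t_0$, the closed loop trajectory equal to $x$ at time $t_0$ stays in the closed unit ball after time $t_0+t$. Clearly $\Theta\ge\tau$.

\begin{definition}[Fast gain]
Let $\alpha\ge0$. A periodic gain $K$ is \emph{$\alpha$-fast} if the origin of $\dot x=Ax+B\sigma(K(t)x)$ is uniformly GAS and locally exponentially stable, and if there exists $C$ such that
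\begin{equation}\label{eq:fast}
\Theta(x)\le C\,\bigl(1+\tau(x)\bigr)\log^\alpha\bigl(2+\tau(x)\bigr),\qquad x\in\R^n.
\end{equation}
\end{definition}

\begin{theorem}\label{th:main}
Let $\sigma$ be the standard saturation and assume $(H)$. For every $T>0$ and $\alpha>1$, the system $(\Sigma)$ admits a smooth $T$-periodic $\alpha$-fast gain.
\end{theorem}

The next two results concern the triple integrator with the standard saturation,
\[
(TI)\quad \dot x_1=x_2,\quad \dot x_2=x_3,\quad \dot x_3=\sigma(u).
\]

\begin{theorem}\label{th:sharp}
\begin{description}
\item[$(i)$] For every $T>0$ and $\alpha>1/2$, $(TI)$ admits a piecewise smooth $T$-periodic $\alpha$-fast gain.
\item[$(ii)$] If $0\le\alpha<1/2$, no periodic gain for $(TI)$ satisfies \eqref{eq:fast}.
\end{description}
\end{theorem}

\begin{theorem}\label{th:finite}
There exists an absolute constant $c_*>0$ such that $\Theta/(1+\tau)^{1+c_*}$ is unbounded for $(TI)$ under each of the following feedbacks:
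\begin{description}
\item[$(a)$] $u=K(t)x$, where the periodic gain $K$ takes finitely many values;
\item[$(b)$] a finite sum $u=\sum_i\lambda_i\sigma\bigl(k_i^Tx+\varphi_i(x)\bigr)$, where $k_i\in\R^3\setminus\{0\}$, $\sum_i|\lambda_i|\le1$ and the $\varphi_i$ are bounded and locally Lipschitz.
\end{description}
\end{theorem}

Item $(b)$ contains both the nested saturations and the sums of saturations.

\section{Proof of Theorem~\ref{th:main}}\label{se:main}

We first reduce the statement to a property of the period map. After a time rescaling, $T=1$. Write $A=\diag(A_c,A_s)$ and $x=(x_c,x_s)$, where $A_s$ is Hurwitz and the spectrum of $A_c$ is imaginary. By $(H)$, the $x_c$-subsystem is controllable. If it is absent, $K=0$ will do.

In a real Jordan basis, $A_c=S+N$, with $S$ skew-symmetric, $N$ nilpotent and $SN=NS$. Moreover the $x_c$-space is an orthogonal sum of $S$-invariant subspaces $E_1,E_2,\dots$ such that $NE_j=E_{j+1}$; the space $E_1$ is spanned by the generators of the Jordan chains. Let $\Delta$ be the operator equal to $j$ times the identity on $E_j$, and set $D_\lambda=\lambda^\Delta$ for $\lambda>0$. Then
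\begin{equation}\label{eq:dil}
D_\lambda S=SD_\lambda,\qquad D_\lambda N=\lambda ND_\lambda .
\end{equation}
If $y^{(j)}$ denotes the component of $y$ in $E_j$, we set $[y]=2+\sum_j|y^{(j)}|^{1/j}$.

Our gains depend on $x_c$ only. We denote by $y\mapsto y^+$ the period map $x_c(0)\mapsto x_c(1)$ and by $y(k)$ its iterates.

\begin{lemma}\label{le:red}
Assume that there are a compact neighbourhood $\mathcal E$ of $0$ and $c,C>0$ such that $|y(k)|\le Ce^{-ck}|y|$ for $y\in\mathcal E$, and such that the orbit of every $y$ enters $\mathcal E$ in at most $C[y]\log^\alpha[y]$ steps. Then the gain is $\alpha$-fast.
\end{lemma}

\begin{proof}
The closed loop is globally Lipschitz and the control is bounded. Hence, within one period, $|x_c|$ and $[x_c]$ are multiplied by at most a constant. The $x_s$-subsystem is exponentially stable, and its input is bounded by $C\min(1,|x_c|)$. This gives the stability properties, together with
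\[
\Theta(x)\le C[x_c]\log^\alpha[x_c]+C\log(2+|x|).
\]
Now let a control steer $x$ to the unit ball in time $t$. Then $x=e^{-tA}x(t)-\int_0^te^{-sA}B\sigma(u)\,ds$, so $|x|\le Ce^{Ct}$. Since the $E_j$-component of $e^{-sA_c}$ has norm at most $C(1+s)^{j-1}$, one also has $|x_c^{(j)}|\le C(1+t)^j$. Therefore $[x_c]+\log(2+|x|)\le C(1+\tau(x))$.
\end{proof}

From now on $A=A_c$ and $(A,B)$ is controllable. In Section~\ref{ss:target} we describe a nonlinear period map with the required properties. In Section~\ref{ss:synth} we approximate it by means of a linear feedback.

\subsection{A scheduled feedback with decaying amplitude}\label{ss:target}

\begin{definition}[Design pair]
A \emph{design pair} consists of a smooth even function $U:\R^n\to\R$, invariant under $e^S$, and a smooth odd map $f:\R^n\to E_1$ such that, for every $z$,
\begin{description}
\item[$(u1)$] $c|z|^2\le U(z)\le C|z|^2$ and $|\nabla U(z)|\le C|z|$;
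\item[$(u2)$] $\nabla U(z)^T\Delta z\ge cU(z)$;
\item[$(u3)$] $\nabla U(z)^T\bigl(Nz+f(z)\bigr)\le-cU(z)$.
\end{description}
\end{definition}

A design pair is provided by the classical weighted Gramian, cf.\ \cite{Korobov,ZDL}. Let $\Pi$ be the orthogonal projection onto $E_1$ and set
\begin{equation}\label{eq:gram}
W=\int_0^\infty e^{-t}e^{-tN}\Pi e^{-tN^T}dt,\quad P=W^{-1},\quad U(z)=z^TPz,\quad f(z)=-\Pi Pz .
\end{equation}
The matrix $W$ is positive definite and commutes with $e^S$. It satisfies $W+NW+WN^T=\Pi$, that is $PN+N^TP=P\Pi P-P$, which gives $(u3)$. By \eqref{eq:dil},
\[
D_\lambda WD_\lambda=\lambda\int_0^\infty e^{-t/\lambda}e^{-tN}\Pi e^{-tN^T}dt .
\]
Differentiating at $\lambda=1$ yields $\Delta W+W\Delta\ge W$. Hence $P\Delta+\Delta P\ge P$, which is $(u2)$.

Fix any design pair, a number $\nu>1$, and $\beta=1/(2n)$. Let $\rho_0$ be a large number, which will always be chosen last. Until the end of Section~\ref{ss:synth}, constants do not depend on $\rho_0$. For $\rho\ge\rho_0$, set
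\[
w(\rho)=(\log\rho)^{-\nu},\qquad L_\rho=\frac{D_{1/\rho}}{w(\rho)},\qquad\text{so that}\quad \|L_\rho\|=\frac1{\rho w(\rho)}\le1 .
\]
The derivative of $L_\rho$ with respect to $\log\rho$ is $-(\Delta-\nu/\log\rho)L_\rho$. For $\rho_0$ large and $\rho_0\le\rho\le\rho'$, it follows from $(u1)$ and $(u2)$ that
\begin{equation}\label{eq:mono}
(\rho/\rho')^{C}\,U(L_\rho y)\le U(L_{\rho'}y)\le(\rho/\rho')^{c}\,U(L_\rho y),
\end{equation}
and one also has
\begin{equation}\label{eq:slow}
1\le\frac{w(\rho)}{w(\rho')}\le\Bigl(\frac{\rho'}{\rho}\Bigr)^{\beta/4},\qquad
\|L_{\rho'}L_\rho^{-1}\|=\frac{\rho w(\rho)}{\rho'w(\rho')}\le\Bigl(\frac{\rho}{\rho'}\Bigr)^{1/2}.
\end{equation}
In particular, $\rho w(\rho)^2$ increases to infinity. We define the \emph{scale} of $y$ and the \emph{rescaled state} by
\[
\rho(y)=\min\{\rho\ge\rho_0:\ U(L_\rho y)\le1\},\qquad z=L_{\rho(y)}y .
\]
Note that $|z|\le C$. Moreover $U(z)=1$, hence $|z|\ge c$, outside the compact neighbourhood $\mathcal E=\{\rho(y)=\rho_0\}$ of the origin.

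The feedback we want to imitate adds $w(\rho(y))f(z)$ to the state at each period. The next lemma says which errors are tolerated. The term $g$ will only be used in Section~\ref{ss:half}.

\begin{lemma}\label{le:decr}
There exists $\eta>0$ such that the following holds for $\rho_0$ large. Assume that for every $y$, with $\rho=\rho(y)$, one can write $y^+=e^A(y+d+g)$, where
\begin{gather}
|d-w(\rho)f(z)|\le\eta\,w(\rho)|z|,\label{eq:d}\\
|g|\le|z|,\qquad \nabla U(z)^TL_\rho g\le\eta|z|^2/\rho .\label{eq:g}
\end{gather}
Then $\mathcal E$ is forward invariant, $U(L_{\rho_0}y)$ decreases geometrically along orbits in $\mathcal E$, and the orbit of every $y$ enters $\mathcal E$ in at most $C\rho(y)$ steps.
\end{lemma}

\begin{proof}
Write $w=w(\rho)$. By \eqref{eq:dil}, $L_\rho e^A=e^Se^{N/\rho}L_\rho$. Since $f(z)\in E_1$, one has $L_\rho wf(z)=f(z)/\rho$. Hence $U(L_\rho y^+)=U(z+q)$, where
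\[
q=\frac{Nz+f(z)}{\rho}+L_\rho\bigl(d-wf(z)\bigr)+L_\rho g+O\Bigl(\frac{|z|}{\rho^2w}\Bigr)=O\Bigl(\frac{|z|}{\rho w}\Bigr).
\]
Taylor's formula, $(u1)$ and $(u3)$ give
\[
U(L_\rho y^+)\le\Bigl(1-\frac c\rho+\frac{C\eta}{\rho}+\frac{C}{\rho^2w^2}\Bigr)U(z)\le\Bigl(1-\frac{c}{2\rho}\Bigr)U(z)
\]
for $\eta$ small and $\rho_0$ large. For $\rho=\rho_0$, this proves the claims on $\mathcal E$. In general, the left inequality in \eqref{eq:mono} shows that $U(L_{\tilde\rho}y^+)\le1$ for $\tilde\rho=\max(\rho_0,\rho-c')$, where $c'>0$ is a small constant. Thus $\rho(y^+)\le\max(\rho_0,\rho(y)-c')$.
\end{proof}

\subsection{Synthesis by a periodic gain}\label{ss:synth}

We look for the gain in the form $K(t)=G(t)e^{-tA}$ on $[0,1)$, extended periodically. Writing $x(t)=e^{tA}(y+d(t))$, one gets $y^+=e^A(y+d(1))$, where
\begin{equation}\label{eq:ode}
\dot d=e^{-tA}B\,\sigma\bigl(G(t)(y+d)\bigr),\qquad d(0)=0 .
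\end{equation}
All our gains will satisfy $|G(t)y|\le C|L_{\rho_0}y|$ for all $t$ and $y$. The bound on $\sigma$ and Gronwall's lemma then give
\begin{equation}\label{eq:apriori}
|d(t)|\le C\min(1,|L_{\rho_0}y|)\le C|z|,\qquad t\in[0,1].
\end{equation}
The key technical result is the following.

\begin{proposition}\label{prop:key}
Let $\eta>0$. For every $\rho_0$ large enough, there exists a smooth map $G$, compactly supported in $(0,1/2)$ and satisfying $|G(t)y|\le C|L_{\rho_0}y|$, such that $d=d(1/2)$ verifies \eqref{eq:d} for every $y\in\R^n$.
\end{proposition}

It rests on two lemmas. The first one extends the averaging formula of \cite{Chitour} from the radial saturation to arbitrary odd profiles. What matters is that the error decays at infinity. Set
\[
\omega(z)=\min(|z|,|z|^{-\beta}).
\]

\begin{lemma}\label{le:approx}
Let $\psi:\R^n\to\R^n$ be smooth, odd and compactly supported, and let $\eta'>0$. There exist smooth maps $v,h:[0,1]\to\R^n$, compactly supported in $(0,1)$, and $C>0$ such that, for every $z\in\R^n$,
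\begin{equation}\label{eq:approx}
\Bigl|\psi(z)-\int_0^1v(s)\sigma\bigl(h(s)^Tz\bigr)ds\Bigr|\le\eta'\omega(z),
\end{equation}
and, for every measurable $q:[0,1]\to\R^n$ with $\sup|q|\le1$,
\begin{equation}\label{eq:sens}
\int_0^1\bigl|\sigma\bigl(h^T(z+q)\bigr)-\sigma(h^Tz)\bigr|ds\le C\sup|q|\,\min(1,|z|^{-\beta}).
\end{equation}
\end{lemma}

Its proof is given in the Appendix. The second lemma realises integrals as in \eqref{eq:approx} through the input matrix $B$. The realisation has to be exact, because a constant error would exceed $w(\rho)$ at large scales.

\begin{lemma}\label{le:real}
For every $v_0>0$ there exist $s_*,\lambda>0$ with the following property. Let $0<\bar s\le s_*$, and let $\mathbf v,\mathbf h:[0,\bar s)\to\R^n$ be smooth and bounded, with $|\mathbf v|\le v_0$. Then there exists $G$, compactly supported in $(0,1/2)$, such that
\begin{equation}\label{eq:real}
\int_0^{1/2}e^{-tA}B\sigma(G(t)y)\,dt=\int_0^{\bar s}\mathbf v(s)\sigma\bigl(\mathbf h(s)^Ty\bigr)ds,\qquad y\in\R^n .
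\end{equation}
More precisely, there are indices $p_l$ and smooth functions $t_l^\pm$ on $[0,\bar s)$, $1\le l\le n$, with derivatives in $[\lambda/2,3\lambda/2]$ and ranges at positive distance from each other, such that $G(t_l^\pm(s))=\pm e_{p_l}\mathbf h(s)^T$ and $G=0$ elsewhere.
\end{lemma}

\begin{proof}
By controllability, the columns of $e^{-tA}B$, $0<t<1/2$, span $\R^n$. Hence there are indices $p_l$ such that the matrix $Q(\bt)$ with columns $e^{-t_lA}Be_{p_l}$, $1\le l\le n$, is invertible at some $\bt^0\in(0,1/2)^n$ with distinct coordinates. Let $\one=(1,\dots,1)^T$. Choose $\vp>0$ so that the intervals $[t_l^0,t_l^0+2\vp]$ are disjoint and contained in $(0,1/2)$, and so that, for $\bt,\bt'$ in their product, $Q(\bt)$ is invertible and the coordinates of $Q(\bt)^{-1}Q(\bt')\one$ lie in $[3/4,5/4]$. Let $\lambda=4v_0\max\|Q^{-1}\|$, the maximum being taken over that product, and let $s_*=\vp/(2\lambda)$. Define
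\begin{equation}\label{eq:clock}
\bt^-(s)=\bt^0+(\vp+\lambda s)\one,\qquad Q(\bt^+)\frac{d\bt^+}{ds}=\mathbf v(s)+\lambda Q(\bt^-)\one,\quad\bt^+(0)=\bt^0 .
\end{equation}
All derivatives lie in $[\lambda/2,3\lambda/2]$. So $t_l^+-t_l^0$ stays in $[0,3\vp/4]$ and $t_l^--t_l^0$ stays in $[\vp,3\vp/2]$. Since $\sigma$ is odd, a change of variable on each of the $2n$ ranges turns the left-hand side of \eqref{eq:real} into
\[
\int_0^{\bar s}\Bigl(Q(\bt^+)\frac{d\bt^+}{ds}-\lambda Q(\bt^-)\one\Bigr)\sigma(\mathbf h^Ty)\,ds .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We choose successively $\kappa>1$ close to one, $\eta'$ small, and $\rho_0$ large. For $i\ge0$, set $\rho_i=\kappa^i\rho_0$, $w_i=w(\rho_i)$ and $L_i=L_{\rho_i}$. Given $y$, write $\rho=\rho(y)$ and $w=w(\rho)$.

\emph{Step 1: decomposition into scales.} Let $\chi$ be smooth and non increasing, equal to $1$ on $[0,1]$ and to $0$ on $[\kappa,\infty)$. Set $\chi_i=\chi(U(L_iy))$, $\chi_{-1}=0$ and $u_i=w_if(L_iy)$. By \eqref{eq:mono}, the sequence $(\chi_i)$ is non decreasing and eventually equal to $1$. Since $u_i\to0$,
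\[
u_*:=\sum_{i\ge0}\chi_i(u_i-u_{i+1})=\sum_{i\ge0}(\chi_i-\chi_{i-1})u_i
\]
is a convex combination of the $u_i$. Assume that $\chi_i\ne\chi_{i-1}$. Then $i=0$ or $U(L_{i-1}y)>1$, so $\rho_i\le\kappa\rho$. Also $U(L_iy)<\kappa$, so $\rho\le\kappa^{1/c}\rho_i$ by \eqref{eq:mono}. Therefore $|u_i-wf(z)|\le C(\kappa-1)w|z|$. We fix $\kappa$ so that
\begin{equation}\label{eq:s1}
|u_*-wf(z)|\le\eta w|z|/3 .
\end{equation}
Setting $\lambda_i=w_{i+1}/w_i$, we can write $u_*=\sum_iw_i\psi_i(L_iy)$, where
\[
\psi_i(\zeta)=\chi(U(\zeta))\bigl(f(\zeta)-\lambda_if(\lambda_i^{-1}D_{1/\kappa}\zeta)\bigr).
\]
Let $\psi$ be given by the same formula with $1$ in place of $\lambda_i$. It is smooth, odd, compactly supported and independent of $\rho_0$. Moreover $|\psi_i-\psi|\le C|1-\lambda_i|\,\omega$, and $\sup_i|1-\lambda_i|\to0$ as $\rho_0\to\infty$.

\emph{Step 2: summation over the scales.} We claim that
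\begin{equation}\label{eq:sum}
\sum_{i\ge0}w_i\,\omega(L_iy)\le Cw|z| .
\end{equation}
If $\rho_i\ge\rho$, the $i$-th term is at most $w(\rho/\rho_i)^{1/2}|z|$ by \eqref{eq:slow}. If $\rho_i<\rho$, then $|z|\ge c$ and
\begin{equation}\label{eq:far}
|L_iy|\ge c(\rho/\rho_i)^{1/2},
\end{equation}
so the $i$-th term is at most $Cw(\rho_i/\rho)^{\beta/4}$. Summing two geometric series gives \eqref{eq:sum}.

Apply Lemma~\ref{le:approx} to $\psi$ and set $\tilde\psi(\zeta)=\int_0^1v\,\sigma(h^T\zeta)\,ds$. By \eqref{eq:sum}, for $\eta'$ small and $\rho_0$ large,
\begin{equation}\label{eq:s2}
\Bigl|u_*-\sum_iw_i\tilde\psi(L_iy)\Bigr|\le\eta w|z|/3 .
\end{equation}
The maps $v$ and $h$ are now fixed, and they do not depend on $\rho_0$.

\emph{Step 3: the gain.} Let $s_i=\sum_{j<i}w_j$ and $\bar s=\sum_jw_j$. Since $\nu>1$, the number $\bar s$ is finite and tends to zero as $\rho_0\to\infty$. For $0\le s\le1$, put
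\[
\mathbf v(s_i+w_is)=v(s),\qquad \mathbf h(s_i+w_is)=L_i^Th(s),
\]
and let $G$ be given by Lemma~\ref{le:real} with $v_0=1+\max|v|$. The right-hand side of \eqref{eq:real} equals $\sum_iw_i\tilde\psi(L_iy)$, and $|G(t)y|\le C|L_0y|$ by \eqref{eq:slow}.

Smoothness of $G$ is only in question at the right endpoints of the ranges of the $t_l^\pm$. On $[s_i,s_{i+1}]$, each derivative of $\mathbf v$ is bounded by a constant times a power of $1/w_i$. By \eqref{eq:clock}, the same holds for the $t_l^\pm$ and for their inverses. On the corresponding time intervals, each derivative of $G$ is thus bounded by $C/\rho_i$ times a power of $1/w_i$. This tends to zero as $i\to\infty$, and so $G$ is smooth.

\emph{Step 4: motion of the state during the period.} By \eqref{eq:apriori}, $|L_id(t)|\le C|z|/(\rho_iw_i)\le1$ for $\rho_0$ large. We compare \eqref{eq:ode} with \eqref{eq:real} and use \eqref{eq:sens} on each of the intervals $t_l^\pm([s_i,s_{i+1}])$. This gives
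\[
\Bigl|d(1/2)-\sum_iw_i\tilde\psi(L_iy)\Bigr|\le C|z|\sum_i\rho_i^{-1}\min(1,|L_iy|^{-\beta}).
\]
The minimum is at most $C(\rho_i/\rho)^{\beta/2}$, by \eqref{eq:far} if $\rho_i<\rho$ and trivially otherwise. The right-hand side is then at most $C\rho^{-\beta/2}|z|$, which is at most $\eta w|z|/3$ for $\rho_0$ large. Together with \eqref{eq:s1} and \eqref{eq:s2}, this proves \eqref{eq:d}.
\end{proof}

\subsection{End of the proof}

Take the design pair \eqref{eq:gram}, $\nu=\alpha$, the number $\eta$ of Lemma~\ref{le:decr} and the map $G$ of Proposition~\ref{prop:key}. The gain $K$ is smooth, and Lemma~\ref{le:decr} applies with $g=0$. Since $w\le1$,
\[
|L_\rho y|\le\sum_j\Bigl(\frac{[y]}{\rho w(\rho)}\Bigr)^j,
\]
and hence $\rho(y)\le C[y]\log^\alpha[y]$. Lemma~\ref{le:red} completes the proof of Theorem~\ref{th:main}. \qed

\section{Proof of Theorems~\ref{th:sharp} and~\ref{th:finite}}

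For $(TI)$, one has $S=0$, $\Delta=\diag(3,2,1)$ and $E_1=\R e_3$. The maps $x(\cdot)\mapsto D_{1/R}\,x(R\,\cdot)$, $R>0$, preserve the set of trajectories of $(TI)$. So we may assume that the period is $1$. This replaces the unit ball by another compact neighbourhood of $0$, which affects none of the arguments below.

\subsection{Exponents larger than $1/2$}\label{ss:half}

With a control of amplitude $w$, it takes a time $R/w$ to remove $x_3=R$, but only a time of order $R/\sqrt w$ to remove $x_2=R^2$. We therefore add a relay of fixed amplitude, proportional to $-(\sgn x_1+\sgn x_3)$, whose role is to remove $x_3$ quickly. This requires a design pair for which that relay is harmless.

\begin{lemma}\label{le:pair}
$(TI)$ admits a design pair such that
\begin{equation}\label{eq:harmless}
\partial_3U(z)\ge-C\max(0,-z_1,-z_3)\qquad\text{whenever }U(z)=1 .
\end{equation}
\end{lemma}

\begin{proof}
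Write $(z_1,z_2)=r(\cos\theta,\sin\theta)$. Let $b=b(r)\in[0,1]$ be smooth, equal to $1$ for $r\le1/4$ and to $0$ for $r\ge1/2$. For $\vp>0$ small, set
\[
\phi=-z_1-\vp z_2\bigl(b+(1-b)\cos^2\theta\bigr),\qquad
V=r^2+\vp r^2\Bigl(\frac b2\sin2\theta+\frac{1-b}{16}\sin4\theta\Bigr).
\]
These functions of $(z_1,z_2)$ are smooth, $V$ is even, and $\phi$ is odd with bounded gradient. A direct computation gives
\[
z_2\partial_1V+\phi\,\partial_2V=-\vp r^2\Bigl(b+\frac{1-b}4\Bigr)+O(\vp^2r^2)\le-\frac{\vp r^2}8 .
\]
We now perform one step of backstepping. With $p=z_3-\phi$ and $0<\mu\le1/8$, let
\[
U=V+\mu p^2,\qquad f=\Bigl(z_2\partial_1\phi+z_3\partial_2\phi-\frac{\partial_2V}{2\mu}-p\Bigr)e_3 .
\]
Property $(u1)$ is clear. Property $(u3)$ follows from $\nabla U^T(Nz+f)\le-\vp r^2/8-2\mu p^2$. Moreover $\nabla U^T\Delta z\ge3r^2+2\mu p^2-C\mu r|p|$, with $C$ independent of $\mu$, which gives $(u2)$ for $\mu$ small.

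Finally, $\partial_3U=2\mu p$. If $r\ge1/2$, then $p=z_3+z_1(1+\vp\sin\theta\cos\theta)$ and \eqref{eq:harmless} follows. If $r<1/2$ and $U=1$, then $V\le1/2$ and $|\phi|\le1$, so $|p|\ge2$. In that case either $p>0$, or $z_3=p+\phi\le p/2$, and \eqref{eq:harmless} holds again.
\end{proof}

Take this design pair, $\nu=2\alpha>1$, the number $\eta$ of Lemma~\ref{le:decr} and the map $G$ of Proposition~\ref{prop:key}. Keep the notations $w_0=w(\rho_0)$ and $L_0=L_{\rho_0}$. Choose two disjoint intervals $I_1,I_3\subset(1/2,1)$ of length $\ell=\eta''w_0$, where $\eta''>0$ is a small constant independent of $\rho_0$, and modify $G$ by setting
\[
G(t)=-e_j^TL_0\quad\text{on }I_j,\qquad j=1,3 .
\]
Then $y^+=e^A(y+d+g)$, where $d=d(1/2)$ still satisfies \eqref{eq:d}, and
\[
g=-\sum_{j=1,3}\int_{I_j}e^{-tA}e_3\;\sigma\bigl(e_j^TL_0(y+d(t))\bigr)dt .
\]
By \eqref{eq:apriori}, $|L_0d(t)|\le\min(1,|L_0y|)$ for $\rho_0$ large. Hence $|g|\le C\ell|z|$. The third coordinate of $e^{-tA}e_3$ equals $1$, so we have the following rule.
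\begin{description}
\item[$(R)$] The contribution of $I_j$ to $g_3$ lies in $[-\ell,\ell]$. It equals $-\ell$ if $(L_0y)_j\ge2$, and $\ell$ if $(L_0y)_j\le-2$.
\end{description}

Let us check \eqref{eq:g}. For $\rho=\rho_0$ it follows from $|g|\le C\eta''w_0|z|$. Assume $\rho>\rho_0$, so that $U(z)=1$, and write $w=w(\rho)$. The first two coordinates of $g$ contribute at most $C\ell/(\rho^2w)\le C\eta''/\rho$ to $\nabla U(z)^TL_\rho g$. The third one contributes $g_3\partial_3U(z)/(\rho w)$. If $g_3<0$, then $(L_0y)_1$ and $(L_0y)_3$ exceed $-2$ by $(R)$, so $z_1,z_3\ge-2\rho_0w_0/(\rho w)$ by \eqref{eq:slow}. Since $\rho w(\rho)^2$ is increasing, \eqref{eq:harmless} gives
\[
g_3\,\partial_3U(z)\le C\eta''\,\frac{\rho_0w_0^2}{\rho w}\le C\eta''w .
\]
The case $g_3>0$ is symmetric, $U$ being even. So \eqref{eq:g} holds for $\eta''$ small, and Lemma~\ref{le:decr} applies.

The gain is now fixed, and constants may depend on it. In view of Lemmas~\ref{le:red} and~\ref{le:decr}, Item $(i)$ of Theorem~\ref{th:sharp} is a consequence of the next lemma.

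\begin{lemma}
For every $y$, with $R=[y]$ and $R'=R\log^\alpha R$, there exists $k\le CR'$ such that $\rho(y(k))\le CR'$.
\end{lemma}

\begin{proof}
We may assume that $R$ is large. Let $w=w(R)$, so that $wR'^2=R^2$. Since $w(\rho)$ is comparable to $w$ for $\sqrt R\le\rho\le R^2$, it is enough to find $k\le CR'$ with
\begin{equation}\label{eq:goal}
|y_3(k)|\le CwR',\qquad|y_2(k)|\le CR^2,\qquad|y_1(k)|\le CR^2R' .
\end{equation}
Let $\Gamma\ge1$ be a constant to be fixed below. If $|y_3|\le\Gamma wR'$, take $k=0$. Otherwise, by oddness, assume that $y_3>\Gamma wR'$, and let $k_*$ be the first index with $y_3(k_*)\le\Gamma wR'$. It is finite since the orbit converges. As $y_3$ varies by at most $1$ per period, the first bound in \eqref{eq:goal} holds at $k_*$.

For $k<k_*$, one has $\rho(y(k))\ge c\,y_3(k)\ge\sqrt R$, so $d=O(w)$ by \eqref{eq:d}. Put $X=2\rho_0^3w_0$. By $(R)$, the increment $y_3(k+1)-y_3(k)$ is at most $-\ell$ if $y_1(k)\ge X$, it is $O(w)$ if $y_1(k)\le-X$, and it is at most $Cw$ in all cases. Moreover
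\begin{equation}\label{eq:rec}
y_2^+=y_2+y_3+O(1),\qquad y_1^+=y_1+y_2+y_3/2+O(1).
\end{equation}
So the second differences of $y_1(k)$ equal $y_3(k)+O(1)$, which is larger than $4X$. By convexity, $J=\{k<k_*:\ y_1(k)\le-X\}$ is an interval of integers, and at most four indices $k<k_*$ satisfy $|y_1(k)|<X$. Hence there are at most $CR$ steps before $J$, or in total if $J$ is empty.

If $J$ is not empty, then at its first index $[y]\le C_1R$, with $C_1$ independent of $\Gamma$. Let $b\in(\Gamma wR',C_1R]$ be the value of $y_3$ there. Set $k_1=\lceil C_2R^2/b\rceil$ with $C_2\ge C_1$, so that $R\le k_1\le2C_2R'/\Gamma$. During the first $k_1$ steps spent in $J$, one has $|y_3-b|\le Cwk_1\le b/4$, provided $\Gamma^2\ge8CC_2$. If $J$ had more than $k_1$ elements, then after these steps
\[
y_1\ge-CR^2k_1+bk_1^2/8\ge(C_2/8-C)R^2k_1 .
\]
This is positive for $C_2$ large, a contradiction. We fix $C_2$ and then $\Gamma$ accordingly. Thus $J$ has at most $k_1$ elements, on which $y_3\le2b$, and it is followed by at most $CR$ steps before $k_*$.

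Altogether, $k_*\le CR'$ and $\sum_{k<k_*}y_3(k)\le CR^2$. The last two bounds in \eqref{eq:goal} now follow from \eqref{eq:rec}.
\end{proof}

\subsection{Study of perturbed relays}

Let $H$ be a large number and $N_0\ge4$ an integer. In the rest of this section we set
\[
w=\frac1{20H^2},\qquad\delta=H^{-N_0}.
\]
Given $a_1,a_2,a_3\in[-1,1]$, we call an absolutely continuous curve $\xi:[0,H]\to\R^3$ \emph{admissible} if $\dot\xi=(\xi_2,\xi_3,v)$ with $|v|\le1$, and
\begin{equation}\label{eq:relay}
\Bigl|v+\sum_{j=1}^3a_j\sgn\xi_j\Bigr|\le w\qquad\text{whenever }\ \delta\le|\xi_j|\le\delta^{-1}\ \text{ for }j=1,2,3 .
\end{equation}
Nothing else is assumed near the coordinate planes, so that sliding motions are allowed.

\begin{proposition}\label{prop:relay}
There exist absolute constants $N_0$ and $H_0$ such that the following holds for $H\ge H_0$ and all $a_1,a_2,a_3\in[-1,1]$. Let $\mathcal F$ be a family of admissible curves. Assume that, for each $t\in\{0,H\}$ and each $\bar\xi\in\{(1,1,1),(1,1,0),(1,0,0)\}$, some curve of $\mathcal F$ satisfies $|\xi(t)-\bar\xi|\le\delta$. Then some curve of $\mathcal F$ satisfies $|\xi(0)|\le2$ and $|\xi(H)|>\delta$.
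\end{proposition}

\begin{proof}
Assume on the contrary that $|\xi(0)|\le2$ implies $|\xi(H)|\le\delta$ in $\mathcal F$. We say that a curve starts or ends at $\bar\xi$ if it does so up to $\delta$. Such curves satisfy $|\xi_j|\le CH^{4-j}\le\delta^{-1}$ on $[0,H]$. Let $\eta=\delta^{1/9}$. We write $O_*$ for any quantity bounded by $CH^C\eta$ with $C$ absolute. Finitely many of these will occur, and we choose $N_0$ so that all of them tend to zero as $H\to\infty$.

Let $\zeta=\xi_3-\eta\,\sigma(\xi_3/\eta)$. Then $|\zeta-\xi_3|\le\eta$, $\dot\zeta=v$ a.e.\ where $\zeta\ne0$, and $\dot\zeta=0$ a.e.\ where $\zeta=0$. For $j=1,2$ and $b>0$, an integration by parts gives
\[
\int_{\{|\xi_j|<b\}}\xi_{j+1}^2\,dt=\int_0^H\xi_{j+1}\,\frac{d}{dt}\bigl(b\,\sigma(\xi_j/b)\bigr)dt\le CH^2b .
\]
We use this with $(j,b)=(2,\eta^3)$ and $(j,b)=(1,\eta^9)$. It shows that the sets $\{|\xi_3|>\eta,\ |\xi_2|<\eta^3\}$ and $\{|\xi_2|\ge\eta^3,\ |\xi_1|<\delta\}$ have measure $O_*$. So does the set
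\[
\mathcal B=\{t:\ \zeta\ne0,\ \min(|\xi_1|,|\xi_2|)<\delta\},
\]
which is contained in their union. Almost everywhere outside $\mathcal B$, either $\zeta=\dot\zeta=0$, or the inequality in \eqref{eq:relay} holds with $v=\dot\zeta$ and $\sgn\xi_3=\sgn\zeta$. In the estimates below, the times in $\mathcal B$ and the replacement of $\xi_3$ by $\zeta$ produce errors whose integrals are $O_*$. We do not display these errors in differential inequalities.

Let $p,q,r,s$ be the values of $-\sum a_j\sgn\xi_j$ for the sign patterns $(+,+,+)$, $(+,+,-)$, $(+,-,-)$ and $(+,-,+)$ respectively. Then
\[
p=-a_1-a_2-a_3,\qquad q-p=r-s=2a_3 .
\]
We first claim that
\begin{equation}\label{eq:pq}
p\le-\frac1{2H},\qquad q\le0 .
\end{equation}
If $p>-1/(2H)$, a curve starting at $(1,1,1)$ satisfies $\zeta\ge1/2-wH-O_*\ge1/4$ as long as its coordinates are positive, hence on $[0,H]$. If $q>0$, a curve starting at $(1,1,0)$ satisfies $\zeta\ge-wH-O_*$ and $\xi_2\ge1-wH^2-O_*\ge1/2$ as long as $\xi_1,\xi_2>0$, hence on $[0,H]$. Both conclusions contradict our assumption, and \eqref{eq:pq} follows. We now distinguish four cases.

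\underline{Case 1:} $a_3\le w$ and $a_1\ge0$. By \eqref{eq:pq}, $a_1+a_2=-p-a_3\ge1/(4H)$. Along a curve starting at $(1,1,1)$, consider
\[
E=\zeta^2/2+a_2|\xi_2|+a_1\xi_2\,\sigma(\xi_1/\delta).
\]
The term $a_1\xi_2^2\sigma'(\xi_1/\delta)/\delta$ in $\dot E$ is non negative. Discarding it, we get
\[
\dot E\ge\zeta(\dot\zeta+a_2\sgn\xi_2+a_1\sgn\xi_1)\ge-(a_3+w)|\zeta|\ge-2w(H+2).
\]
Hence $E(H)\ge1/2-2wH(H+2)-O_*\ge1/4$, which contradicts $|\xi(H)|\le\delta$.

\underline{Case 2:} $a_3\le w$ and $a_1<0$. Again $a_1+a_2\ge1/(4H)$, and so
\[
E:=\zeta^2/2+a_2|\xi_2|+a_1\xi_2\ge\zeta^2/2+|\xi_2|/(4H).
\]
Take a curve which \emph{ends} at $(1,0,0)$, and an interval $[t,H]$ on which $\xi_1>0$. There, $\dot E\ge-2w|\zeta|$ as in Case 1. The maximum $M$ of $E$ on this interval therefore satisfies $M\le2wH\sqrt{2M}+O_*$, whence $M\le8w^2H^2+O_*$. It follows that
\[
|\xi_2|\le32w^2H^3+O_*,\qquad|\xi_1-1|\le32w^2H^4+O_*\le1/10 .
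\]
By continuation, these bounds hold on $[0,H]$. Thus $|\xi(0)|\le2$ while $|\xi(H)|\ge1-\delta$, a contradiction.

\underline{Case 3:} $a_3>w$ and $r\ge2w$. By \eqref{eq:pq},
\[
E:=\zeta^2/2+(w-q)(\xi_2)_++(r-w)(\xi_2)_-\ge\zeta^2/2+w|\xi_2| .
\]
One has $\dot E=\zeta(\dot\zeta-q+w)$ if $\xi_2>0$, and $\dot E=\zeta(\dot\zeta-r+w)$ if $\xi_2<0$. Assume that $\xi_1>0$. In both formulas, the bracket is non negative when $\zeta<0$, and it is at most $2w-2a_3<0$ when $\zeta>0$. So $\dot E\le0$. Along a curve starting at $(1,0,0)$, we get $E=O_*$, then $\xi_2=O_*$ and $\xi_1=1+O_*$. This holds as long as $\xi_1>0$, hence on $[0,H]$, a contradiction.

\underline{Case 4:} $a_3>w$ and $r<2w$. Now $p<q\le0$ and $s<r<2w$. Since the relay is odd, $\xi_1\dot\zeta\le3w|\xi_1|$ a.e.\ outside $\mathcal B$. We use the classical instability function of third order equations,
\[
E=\xi_2^2/2-\xi_1\zeta,\qquad \dot E=-\xi_1\dot\zeta\ge-3w|\xi_1| .
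\]
Along a curve starting at $(1,1,0)$, let $M\ge1-\delta$ be the maximum of $|\xi_2|$. It is attained at some $t_1<H$. Either $t_1=0$ or $\xi_3(t_1)=0$. In both cases $\zeta(t_1)=0$, so $E(t_1)=M^2/2$. Since $|\xi_1|\le2MH$,
\[
E(H)\ge M^2/2-6wH^2M-O_*=M(M/2-3/10)-O_*\ge1/10,
\]
which contradicts $|\xi(H)|\le\delta$.
\end{proof}

\subsection{Proof of the lower bounds}

Fix a $1$-periodic or time-invariant feedback as in Theorems~\ref{th:sharp} and~\ref{th:finite}. The closed loop trajectories are defined for all positive and negative times. For $R\ge\delta^{-3}$, we associate with a trajectory $x(\cdot)$, with control $u(\cdot)$, the functions
\[
\xi(t)=\int_0^1D_{1/R}\,x(Rt+s)\,ds,\qquad v(t)=\int_0^1\sigma\bigl(u(Rt+s)\bigr)ds,\qquad t\in[0,H].
\]
Then $\dot\xi=(\xi_2,\xi_3,v)$, $|v|\le1$, and
\begin{equation}\label{eq:close}
|D_{1/R}\,x(Rt+s)-\xi(t)|\le C(1+|\xi(t)|)/R,\qquad s\in[0,1].
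\end{equation}
In particular, if $H$ is large and $\delta\le|\xi_j(t)|\le\delta^{-1}$ for all $j$, then on $[Rt,Rt+1]$
\begin{equation}\label{eq:size}
\sgn x_j=\sgn\xi_j(t),\qquad\delta/2\le R^{j-4}|x_j|\le2/\delta,\qquad j=1,2,3 .
\end{equation}

We call $R\ge\delta^{-3}$ a \emph{relay scale} if there are $a_1,a_2,a_3\in[-1,1]$ for which all these curves $\xi$ are admissible. In that case, by \eqref{eq:close}, Proposition~\ref{prop:relay} applies to their family. It provides a trajectory with $|D_{1/R}\,x(0)|\le3$ and $|\xi(H)|>\delta$. If this trajectory had settled before time $RH$, we would have $|\xi(H)|\le C/R<\delta$. Moreover, the minimal time to the origin is bounded on bounded sets and is multiplied by $R$ under $D_R$. So every relay scale yields a point $x$ such that
\begin{equation}\label{eq:lower}
\tau(x)\le CR,\qquad\Theta(x)\ge RH .
\end{equation}

\begin{proof}[Proof of Item $(ii)$ of Theorem~\ref{th:sharp}]
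Let $K=(k_1,k_2,k_3)$. For $s\in[0,1)$, consider the four numbers
\[
n_1=|k_1(s)|R^3,\qquad n_2=|k_2(s)|R^2,\qquad n_3=|k_3(s)|R,\qquad n_4=1 .
\]
Let $Z_j$ be the set of those $s$ for which $n_j$ is at least $\delta^{-3}$ times each of the three other numbers. Let $m(R)$ be the measure of the complement of $Z_1\cup\dots\cup Z_4$ in $[0,1)$.

Assume \eqref{eq:size}. If $s\in Z_j$ with $j\le3$, then $|k_j(s)x_j|\ge n_j\delta/2$, whereas $1+\sum_{i\ne j}|k_i(s)x_i|\le5n_j\delta^2$. So $\sigma(K(s)x)=\sgn k_j(s)\,\sgn\xi_j$. If $s\in Z_4$, then $|\sigma(K(s)x)|\le6\delta^2$. Since $v(t)$ is an average over a full period,
\[
\Bigl|v+\sum_ja_j\sgn\xi_j\Bigr|\le m(R)+6\delta^2,\qquad\text{where }\ a_j=-\int_{Z_j}\sgn k_j(s)\,ds .
\]
Thus, for $H$ large, every $R\ge\delta^{-3}$ with $m(R)\le w/2$ is a relay scale.

Now fix $s$. The ratio of two nonzero numbers among $n_1,\dots,n_4$ is proportional to a nonzero integer power of $R$. It therefore lies in $[\delta^3,\delta^{-3}]$ only for $\log R$ in an interval of length at most $6\log(1/\delta)$. There are six pairs, so Fubini's theorem gives
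\[
\int_0^\infty m(R)\,\frac{dR}{R}\le36N_0\log H .
\]
With $L=72N_0w^{-1}\log H$, there is consequently a relay scale $R\in[e^L,e^{2L}]$. If \eqref{eq:fast} held, \eqref{eq:lower} would give
\[
H\le C\log^\alpha R\le C(H^2\log H)^\alpha
\]
for all large $H$. This is impossible for $\alpha<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
In both cases the feedback involves finitely many nonzero linear forms. Take $R=\delta^{-4}=H^{4N_0}$ with $H$ large, and assume \eqref{eq:size}. In each of these forms, the term of lowest index with a nonzero coefficient exceeds the other terms, and any fixed constant, by a factor at least $c/\delta$. So each of the corresponding saturations equals $\pm\sgn\xi_j$, with a sign and an index $j$ which depend only on the form. Hence $R$ is a relay scale. By \eqref{eq:lower}, there are points with $\tau(x)\le CR$ and $\Theta(x)\ge R^{1+1/(4N_0)}$ for arbitrarily large $R$. One can take $c_*=1/(5N_0)$.
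\end{proof}

\section{Appendix}

This section contains the proof of Lemma~\ref{le:approx}. Writing a function as a superposition of ridge functions through its Fourier transform is a standard device, cf.\ \cite{Barron}. For $n\ge2$, however, a nonzero ridge function does not decay at infinity. We therefore discretise the superposition into curves of directions rather than into single directions.

Let $\gamma(s)$ be the unit vector in the direction of $(1,s,\dots,s^{n-1})$. We claim that
\begin{equation}\label{eq:remez}
\int_0^1|\gamma(s)^Tz|^{-b}\,ds\le C|z|^{-b},\qquad z\ne0,\quad b\in\{\beta,2\beta\}.
\end{equation}
Indeed, factor $\sum_jz_js^{j-1}=a_0\prod_i(s-s_i)$ over $\mathbb C$. Then $|z|\le|a_0|\prod_i(1+|s_i|)$, and $3|s-s_i|\ge(1+|s_i|)\min(1,|s-s_i|)$ for $s\in[0,1]$. Hence
\[
|\gamma(s)^Tz|\ge c|z|\prod_i\min(1,|s-s_i|).
\]
There are at most $n-1$ factors and $(n-1)b<1$, so H\"older's inequality gives \eqref{eq:remez}.

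Since $\psi$ is odd, $\psi(z)=\int_{\R^n}F(k)\sin(k^Tz)\,dk$ for some real Schwartz map $F$. In polar coordinates, with $d\theta$ the uniform probability on the unit sphere, this reads
\[
\psi(z)=\int g(\theta,\theta^Tz)\,d\theta,\qquad g(\theta,\xi)=c_n\int_0^\infty F(r\theta)\sin(r\xi)\,r^{n-1}dr .
\]
The map $g$ is smooth with bounded derivatives, and it is odd in $\xi$. One has $|g|+|\partial_\theta g|\le C|\xi|$, and $|g|\le C/|\xi|$ by an integration by parts.

Fix a smooth probability density $a$, compactly supported in $(0,1)$. For $\Omega$ in the orthogonal group $O(n)$, set
\[
\psi_\Omega(z)=\int_0^1a(s)\,g\bigl(\Omega\gamma(s),(\Omega\gamma(s))^Tz\bigr)ds .
\]
Then $\psi$ is the mean of the $\psi_\Omega$ for the Haar measure. By \eqref{eq:remez} and the bounds on $g$,
\[
|\psi_\Omega(z)-\psi_{\Omega'}(z)|\le C\min\bigl(\|\Omega-\Omega'\|\,|z|,\ |z|^{-2\beta}\bigr).
\]
This is at most $\eta'\omega(z)/2$ for all $z$, once $\|\Omega-\Omega'\|$ is small enough. Partitioning $O(n)$ into finitely many small sets, we find a finite convex combination of the $\psi_\Omega$ which differs from $\psi$ by at most $\eta'\omega/2$.

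For a large integer $J$, let $g_J(\theta,\cdot)$ be the odd continuous map which is affine between consecutive points of $\mathbb Z/J$, agrees with $g(\theta,\cdot)$ at $j/J$ for $0\le j<J^2$, and vanishes on $[J,\infty)$. Then $|g-g_J|\le C\min(|\xi|/J,J^{-2})$ for $|\xi|\le J-1/J$, and $|g-g_J|\le C/|\xi|$ beyond. Consequently
\[
|g-g_J|\le CJ^{\beta-1}\min(|\xi|,|\xi|^{-\beta}).
\]
By \eqref{eq:remez}, replacing $g$ by $g_J$ changes each $\psi_\Omega$ by at most $\eta'\omega/2$ if $J$ is large. On the other hand, since $\sigma$ is the standard saturation,
\[
g_J(\theta,\xi)=\sum_{j=1}^{J^2}g_{J,j}(\theta)\,\sigma(J\xi/j)
\]
for some smooth maps $g_{J,j}$. Thus $\psi$ differs by at most $\eta'\omega$ from a finite sum of terms
\[
\int_0^1v_l(s)\,\sigma\bigl(\lambda_l(\Omega_l\gamma(s))^Tz\bigr)ds,
\]
where $\lambda_l>0$ and $v_l$ is smooth and supported in the support of $a$. These terms do not change if $\lambda_l$ is multiplied by a smooth function of $s$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on the support of $a$. We then place the parameter intervals end to end and rescale them to $[0,1]$. This defines $v$ and $h$, and proves \eqref{eq:approx}.

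Finally, let $0\le\lambda\le\max_l\lambda_l$ and $|\epsilon|\le1$. The quantity $|\sigma(\lambda(\xi+\epsilon))-\sigma(\lambda\xi)|$ is at most $\lambda|\epsilon|$. If $|\xi|\ge2$, it vanishes unless $\lambda<2/|\xi|$. It is therefore bounded by $C|\epsilon|\min(1,|\xi|^{-\beta})$. Taking $\xi=(\Omega_l\gamma)^Tz$ and $\epsilon=(\Omega_l\gamma)^Tq$, and integrating with the help of \eqref{eq:remez}, we obtain \eqref{eq:sens}. \qed

\end{document}
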